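\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Price of Anonymous Aggregation: A Sharp Limit on Consistent Federated Learning over Unknown Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over heterogeneous unreliable links optimizes the wrong objective unless the delivery rates are compensated. Existing remedies use either the failure probabilities or a record of which updates arrived. We ask how much consistency is attainable with neither. The server observes a noisy anonymous sum, and each of $M$ clients has a total budget $\rho$, which limits both its transmit energy and its privacy loss. For smooth non-convex objectives, unknown delivery probabilities in $[s_-,s_+]$, and $\Omega(1)\le\rho=o(\log M)$, we prove that the minimax squared gradient norm is
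\[
\left(\frac{\sqrt{s_+}-\sqrt{s_-}}{\sqrt{s_+}+\sqrt{s_-}}\right)^{(2+o(1))\frac{\log M}{\log(\rho^{-1}\log M)}}.
\]
It decays more slowly than every power of $M$, even for quadratic objectives on which known links allow error $O(M^{-2})$. Polynomial accuracy is possible if and only if $\rho=\Omega(\log M)$. The converse covers all adaptive protocols, with unlimited rounds, bandwidth and memory. Its exact constant follows from a new cancellation inequality for multi-party interaction. A matching method, \texttt{FedCEx}, also tolerates time-varying links.
\end{abstract}

\section{Introduction}
\subsection{Backgrounds}
When uplinks fail at different rates, federated learning (FL) gives too much weight to well-connected clients. Weng, Ren, Xiao and Skoglund \cite{weng} study this effect together with heterogeneous local computation. They show that \texttt{FedAvg} has an error floor $\chi^2_{\bs\omega\Vert\bs\Omega}\kappa^2$, where $\bs\omega$ and $\bs\Omega$ are the intended and effective client weights and $\kappa$ measures gradient dissimilarity. Their method \texttt{FedACS} removes the floor by sampling poorly connected clients more often.

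Their parameter server (PS) uses \emph{anonymous aggregation}: it adds whatever arrives and does not learn who was heard. This choice is motivated by over-the-air and privacy-preserving FL. However, \texttt{FedACS} takes every failure probability $q_m$ as an input, and the case of imperfectly known $q_m$ is left open in \cite{weng}. These two features conflict, because an aggregator that hides deliveries also hides the data from which $q_m$ would be learned. We therefore ask:
\begin{quote}
\emph{If deliveries are hidden in the noise of the aggregate and the $q_m$ are unknown, how far can the error floor be lowered?}
\end{quote}

\subsection{Related Works}
\subsubsection{Unknown Participation}
Objective inconsistency was analyzed in \cite{fednova}. The methods \texttt{FedAU} \cite{fedau}, \texttt{FedAWE} \cite{fedawe}, \texttt{FOCUS} \cite{focus} and \texttt{FedSWE} \cite{fedswe} avoid it without knowing the participation probabilities. In each of them, a client or the PS must know in which rounds that client took part. Agnostic \texttt{FedAvg} needs no such record, but it converges for the availability-weighted objective \cite{agnostic}.

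These results do not say what is possible when both the probabilities and their realizations are hidden.

\subsubsection{Over-the-Air and Private Aggregation}
Minimax estimation over a Gaussian multiple-access channel with known gains is studied in \cite{lee}. Blind over-the-air computation is treated as a signal recovery problem in \cite{dong}. Receiver noise can provide differential privacy \cite{liu}, and the privacy loss of a client is then controlled by its accumulated signal energy \cite{bun,feldman}.

To our knowledge, the cost of unknown links under a per-client budget has not been determined.

\subsubsection{Moment Matching and Interactive Lower Bounds}
Polynomial estimators and moment-matched priors go back to \cite{lepski,cai}. In particular, the critical degree $\log M/\log\log M$ appears in \cite{cai} for $M$ independent Gaussian observations. Chebyshev extrapolation to probability zero is used in \cite{wuyang} to estimate support size. We borrow these ideas. From communication complexity we borrow the splitting of a linear measurement among players \cite{ams} and the conditional independence of their inputs given the transcript \cite{bjks}. The closest relatives of our Lemma~\ref{lem:cancel} bound what a two-party transcript reveals about a sum in terms of its length or information cost \cite{hadar,girish,sy}.

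The statistical lower bounds above rely on independent observations, whereas an FL protocol can superpose clients and choose the superpositions adaptively. The communication bounds allow interaction, but they do not improve with the number of matched moments.

\subsection{Our Contributions}
\begin{itemize}
\item \textit{Converse for All Protocols:} We prove that the error is at least $M^{-o(1)}$ whenever $\rho=o(\log M)$, with the exact leading constant in the exponent (Theorem~\ref{thm:lower}). The barrier persists, with twice that constant, for arbitrary memoryless private aggregators (Theorem~\ref{thm:general}).
\item \textit{Cancellation Under Interaction:} Replacing one client at a time, the usual way to handle adaptivity, loses a factor of two in the exponent. We remove this loss by dividing each link among many virtual servers and proving a square-root cancellation inequality for their transcript (Lemma~\ref{lem:cancel}).
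\item \textit{Matching Method:} \texttt{FedCEx} attains the converse for non-convex objectives, stochastic gradients and time-varying links (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\end{itemize}

\section{System Model}\label{sec:model}
Starting from $\bs X_0=\bs 0\in\mathbb R^d$, the clients seek a stationary point of
\begin{equation}
F(\bs X)=\frac1M\sum_{m=1}^M F_m(\bs X).
\end{equation}

\subsubsection*{Client Sampling and Local Update}
In round $r\in[R]$, client $m$ transmits $\bs u_m^r\in\mathbb R^{d'}$, which is zero if the client is not sampled. This vector may be any measurable function of the client's identity, its local data, a shared random seed and all earlier aggregates. Thus every sampling rule, local solver and pilot scheme is allowed. The protocol chooses the finite numbers $R$ and $d'$ freely.

\subsubsection*{Unreliable Communication}
The delivery indicators $Z_m^r\sim\mathrm{Ber}(s_m^{(r)})$ are independent, where $s_m^{(r)}=1-q_m^{(r)}$. These probabilities are fixed in advance and unknown, except that they lie in $[s_-,s_+]$ with $0<s_-<s_+\le1$. Links are \emph{static} if $s_m^{(r)}=s_m$. There are no acknowledgements.

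\subsubsection*{Anonymous Aggregation}
We use the aggregation rule of \cite{weng} with additive noise. The PS receives, and reliably broadcasts,
\begin{equation}\label{eq:channel}
\bs Y_r=\sum_{m=1}^M Z_m^r\bs u_m^r+\bs N_r,
\end{equation}
where the $\bs N_r\sim\mathcal N(\bs0,\bs I)$ are independent. It finally outputs a model $\hat{\bs X}$ computed from the seed and $\bs Y=(\bs Y_r)_{r\le R}$.

\subsubsection*{Per-Client Budget}
Along every history, the protocol must satisfy
\begin{equation}\label{eq:budget}
\sum_{r=1}^R\norm{\bs u_m^r}^2\le\rho\qquad\text{for all }m.
\end{equation}
For an over-the-air system, this is an energy constraint. It is also the standard calibration that makes $\bs Y$ satisfy $\rho/2$-zero-concentrated differential privacy with respect to silencing one client \cite{bun,feldman}.

We make the usual assumptions on the objectives.
\begin{assumption}[Stochastic Gradients]\label{a1}
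Each $\nabla F_m(\bs X|\xi)$ has mean $\nabla F_m(\bs X)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Smoothness]
Each $\nabla F_m$ is $L$-Lipschitz, and $F(\bs X_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded Dissimilarity]\label{a3}
For all $\bs X$, $\frac1M\sum_m\norm{\nabla F_m(\bs X)}^2\le\beta^2\norm{\nabla F(\bs X)}^2+\kappa^2$.
\end{assumption}

The \emph{model constants} $d$, $s_\pm$, $\sigma\ge0$, $\beta\ge1$ and $L,\Delta,\kappa>0$ are fixed and known. The minimax error is
\begin{equation}
\mathcal E(M,\rho)=\inf_{\text{protocols}}\ \sup_{\text{objectives, links}}\ \E\norm{\nabla F(\hat{\bs X})}^2 .
\end{equation}
Logarithms are natural. We write $\norm{\cdot}_\tau$ for the $L^\tau$ norm of a random variable, and $\norm{\cdot}_1$ also for the total mass of the absolute value of a signed measure.

\section{Phenomenon of Interest}
Consider the quadratic example of \cite{weng}, $F_m(\bs X)=\frac12\norm{\bs X-\bs E_m}^2$, with $\norm{\bs E_m}\le\kappa$ and static links. The error is the squared distance from $\hat{\bs X}$ to the mean of the $\bs E_m$.

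\begin{example}[Known Links]\label{ex:known}
Let every client send $\sqrt{\rho/R}\,s_-\bs E_m/(\kappa s_m)$ in every round. A rescaling of $\sum_r\bs Y_r$ is unbiased, with error at most
\[
\frac{\kappa^2}{s_-RM}+\frac{\kappa^2d}{s_-^2\rho M^2}.
\]
For fixed $\rho$ and $R=M$, this is $O(M^{-2})$.
\end{example}

\begin{example}[Unknown Links with Acknowledgements]
Suppose that client $m$ privately learns $Z_m^r$. Take $R=\lceil2s_-^{-1}\log M\rceil$, and let the client repeat $\sqrt{\rho/R}\,\bs E_m/\kappa$ until it is delivered. It is missed with probability at most $M^{-2}$. For fixed $\rho$, a rescaling of $\sum_r\bs Y_r$ has error $O(M^{-2}\log^2M)$.
\end{example}

\begin{example}[No Link Information]\label{ex:floor}
Let $d=1$. Half of the clients have $(E_m,s_m)=(\kappa,s_+)$, and the others have $(-\kappa,s_-)$. With equal local work, the surrogate objective of \texttt{FedAvg} is minimized at distance $\kappa\delta_1$ from the true optimum, where $\delta_1=(s_+-s_-)/(s_++s_-)$.
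\end{example}

The first two examples show that the budget is harmless when either kind of link information is available. Without both, we will see that $\delta_1$ is the first term of a sequence $\delta_k$, and that the budget determines how far along this sequence a protocol can go.

\section{Theoretical Analysis for Arbitrary Protocols}
\subsection{Impact of Unknown Links}
Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and define
\begin{equation}\label{eq:delta}
\alpha=\log\frac{\sqrt{s_+}+\sqrt{s_-}}{\sqrt{s_+}-\sqrt{s_-}},\qquad
\delta_k=\frac{1}{\mathcal T_k\big(\frac{s_++s_-}{s_+-s_-}\big)}=\frac1{\cosh(k\alpha)} .
\end{equation}
A product of $j$ separate receptions from one client has mean proportional to $s_m^j$. By combining such products, the PS can give the client a weight that is a polynomial in $s_m$ with no constant term. The following classical fact shows how close to one this weight can be, and supplies a dual certificate.

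\begin{lemma}[Chebyshev Extrapolation]\label{lem:cheb}
For every $k\ge1$, the following hold.
\begin{itemize}
\item[(a)] There is a polynomial $\sum_{j=1}^kc_js^j$ that is within $\delta_k$ of $1$ on $[s_-,s_+]$ and has $\sum_j|c_j|\le(1+1/s_-)^k$.
\item[(b)] There is a finitely supported signed measure $w$ on $[s_-,s_+]$ with $\norm w_1=1/\delta_k$, $\int dw=1$, and $\int s^jdw=0$ for $1\le j\le k$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:cheb}.\end{proof}

The largest usable degree turns out to be
\begin{equation}
k_\star=\frac{\log M}{\log(\rho^{-1}\log M)} .
\end{equation}
We call the budget \emph{sublogarithmic} if $M\to\infty$, $\rho$ stays bounded away from zero, and $\rho=o(\log M)$. In this regime $k_\star\to\infty$ and $k_\star/\rho\to\infty$. Moreover, for fixed $c,C>0$,
\begin{equation}\label{eq:asym}
e^{O(k_\star)}=M^{o(1)},\qquad (C\rho/J)^J=M^{-c+o(1)}\quad\text{if }J=(c+o(1))k_\star .
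\end{equation}

\subsection{Converse with Adaptive Sampling and Superposition}
Two lemmas are needed. The first says that the likelihood of a transcript is nearly a low-degree polynomial in the reliabilities of any one or two clients.

Let $\mathcal A$ be an index set of size one or two. Let $(\bs N_r)$ be standard Gaussian vectors adapted to a filtration, each independent of the past. Let $\bs b_m^r$, $m\in\mathcal A$, be predictable vectors with $\sum_r\norm{\bs b_m^r}^2\le\rho'$. For $S\subseteq\mathcal A$, put $\bs b_S^r=\sum_{m\in S}\bs b_m^r$ and $\lambda_S^r=\exp(\langle\bs b_S^r,\bs N_r\rangle-\norm{\bs b_S^r}^2/2)$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\bs z)=\prod_{r=1}^R\Big[\sum_{S\subseteq\mathcal A}\lambda_S^r\prod_{m\in S}z_m\prod_{m\in\mathcal A\setminus S}(1-z_m)\Big]=\sum_{\bs j}\Lambda_{\bs j}\bs z^{\bs j}.
\end{equation}
This is the likelihood ratio of delivering each $\bs b_m^r$ with probability $z_m$ against delivering none. Note that $\Lambda(\bs0)=1$.

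\begin{lemma}[Decay of the Likelihood Coefficients]\label{lem:coef}
For each $\tau\ge2$, there is a constant $C_\tau$ such that, for every positive integer $J\ge4\rho'$ and every $\bs z\in[0,1]^{\mathcal A}$,
\begin{equation}
\sum_{\bs j:\,\min_mj_m\ge J}\norm{\Lambda_{\bs j}}_\tau\le\Big(\frac{C_\tau\rho'}{J}\Big)^{J|\mathcal A|/2},\qquad
\E\,\Lambda(\bs z)^{-\tau}\le e^{C_\tau\rho'} .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:coef}.\end{proof}

By \eqref{eq:asym}, the terms of degree at least $ck_\star$ have size $M^{-c/2+o(1)}$ for one client. Adding the effects of $M$ clients rules out only $c>2$. To reach $c>1$, we must show that these effects accumulate at rate about $\sqrt M$. This is false for degree one, where superposition gives the full factor $M$, as in Example~\ref{ex:known}. The next lemma gives the required cancellation at high degree.

\begin{lemma}[Multi-Party Cancellation]\label{lem:cancel}
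Let $p\ge3$, and let $x_m^i$, $i\in[p]$, $m\in[M]$, be independent. Suppose that the vectors $\bs x^1,\dots,\bs x^p$ are conditionally independent given a random variable $\Pi$. Let $h_m^i$ be a mean-zero function of $x_m^i$ with $|h_m^i|\le1$, and put $\psi_m^i=\E[h_m^i\mid\Pi,(x_n^i)_{n\ne m}]$. Let $\zeta$ be the largest of the variables
\[
\E[(\psi_m^i)^2\mid\Pi]\quad(i\in[p],\ m\in[M]),\qquad
\big|\E[h_m^ih_n^i\mid\Pi]\big|\quad(i\in[p],\ m\ne n).
\]
Then
\begin{equation}
\E\bigg[\Big(\E\Big[\sum_{m=1}^M\prod_{i=1}^ph_m^i\,\Big|\,\Pi\Big]\Big)^2\bigg]\le6p^2M\,\E\zeta^{p-2}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:cancel}.\end{proof}

The triangle inequality gives only $M^2\E\zeta^p$. Lemma~\ref{lem:cancel} saves a factor $M$ at the cost of two of the $p$ factors $\zeta$, and it places no limit on the length of the transcript. It leads to our main converse.

\begin{theorem}[Unavoidable Inconsistency]\label{thm:lower}
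For a sublogarithmic budget,
\begin{equation}
\mathcal E(M,\rho)\ge\exp\big(-(2+o(1))\alpha k_\star\big).
\end{equation}
The bound already holds for static links, exact gradients and only two possible quadratic local objectives.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The $M^{-o(1)}$ barrier does not depend on Gaussian noise or on summation. Call an aggregator \emph{memoryless and $\rho$-private} if it has the following two properties. First, the law of $\bs Y_r$ depends only on the seed, the earlier outputs, and the messages delivered in round $r$ with their senders. Second, whatever the other delivered messages are, the laws $Q$ and $P$ of $\bs Y_r$ with and without the message of client $m$ satisfy
\[
\log\E_P(dQ/dP)^2\le\rho_m^r .
\]
Here $\rho_m^r$ is determined by the seed, the earlier outputs and the client's data, and $\sum_r\rho_m^r\le\rho$ along every history. The channel \eqref{eq:channel} is the case $\rho_m^r=\norm{\bs u_m^r}^2$.

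\begin{theorem}[Arbitrary Private Aggregators]\label{thm:general}
For a sublogarithmic budget, every protocol with a memoryless $\rho$-private aggregator has worst-case error at least $\exp(-(4+o(1))\alpha k_\star)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\section{\texttt{FedCEx}: Debiasing Without Estimating the Links}
\subsection{Proposed Method}
Federated Chebyshev Extrapolation (\texttt{FedCEx}) implements the weights of Lemma~\ref{lem:cheb}(a). Given a degree $k$, set
\begin{gather*}
T=\lfloor\delta_k^{-2}\rfloor,\qquad K=\lfloor M\delta_k^6\rfloor,\qquad G=\delta_k^{-2},\\
R_0=\lceil k^2(1+1/s_-)^k/\delta_k\rceil,\qquad \Gamma^2=2L\Delta+2(2\kappa+1)^2 .
\end{gather*}
Training has $T$ stages of $R_0$ rounds each. Stage $t=0,\dots,T-1$ proceeds as follows.
\begin{enumerate}
\item The PS samples $K$ previously unused clients uniformly without replacement. Each receives its own block of $d$ channel coordinates. Independently for each of them, the seed selects a uniformly random sequence of $k$ distinct rounds $r_1,\dots,r_k$ in the stage.
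\item A sampled client computes $\bs g_m$, the projection of $\nabla F_m(\bs X_t|\xi)$ onto the ball of radius $G$. It sends $\sqrt{\rho/k}\,\bs g_m/G$ in round $r_1$ and the scalar pilot $\sqrt{\rho/k}$ in rounds $r_2,\dots,r_k$. Hence \eqref{eq:budget} holds.
\item After rescaling the client's block, the PS has
\[
\bs O_{m,1}=Z_m^{r_1}\bs g_m+G\sqrt{k/\rho}\,\bs N_{m,1},\qquad O_{m,j}=Z_m^{r_j}+\sqrt{k/\rho}\,N_{m,j}\quad(2\le j\le k),
\]
with independent standard Gaussian noises. It computes
\begin{equation}\label{eq:est}
\hat{\bs g}_t=\frac1K\sum_{m\text{ sampled}}\ \sum_{j=1}^kc_j\,\bs O_{m,1}O_{m,2}\cdots O_{m,j}.
\end{equation}
\item It sets $\bs X_{t+1}=\bs X_t-\mathrm{Proj}_\Gamma(\hat{\bs g}_t)/L$, where $\mathrm{Proj}_\Gamma$ projects onto the ball of radius $\Gamma$.
\end{enumerate}
The output is drawn uniformly from $\bs X_0,\dots,\bs X_{T-1}$.

\subsection{Convergence Analysis}
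\begin{theorem}[Convergence of \texttt{FedCEx}]\label{thm:upper}
There is a constant $C$, depending only on the model constants, with the following property. If $k\ge C$ and $M\ge C^k(1+k/\rho)^k$, then under Assumptions~\ref{a1}--\ref{a3} and for all time-varying links,
\begin{equation}
\E\norm{\nabla F(\hat{\bs X})}^2\le C\delta_k^2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[The Price of Anonymous Aggregation]\label{thm:main}
For a sublogarithmic budget, with either static or time-varying links,
\begin{equation}
\mathcal E(M,\rho)=\exp\Big(-(2+o(1))\,\frac{\alpha\log M}{\log(\rho^{-1}\log M)}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Fix $\theta\in(0,1)$ and take $k=\lfloor(1-\theta)k_\star\rfloor$. By \eqref{eq:asym}, $C^k(1+k/\rho)^k=M^{1-\theta+o(1)}$. Theorem~\ref{thm:upper} then gives $\mathcal E\le4Ce^{-2\alpha k}$. Let $\theta\to0$ and combine with Theorem~\ref{thm:lower}.
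\end{proof}

\begin{corollary}[Budget Threshold]
$\mathcal E(M,\rho)=M^{-\Omega(1)}$ if and only if $\rho=\Omega(\log M)$.
\end{corollary}
\begin{proof}
If $\rho\ge c\log M$, apply Theorem~\ref{thm:upper} with $k=\lfloor c'\log M\rfloor$ for a small $c'\le c$. If $\rho=o(\log M)$ along a subsequence, apply Theorem~\ref{thm:lower} there with budget $\max\{\rho,1\}$.
\end{proof}

\begin{remark}[Superposition and Computation]
\texttt{FedCEx} never superposes two clients, and each client evaluates at most one stochastic gradient. Thus neither superposition nor additional local work can improve the leading term of the exponent. This contrasts with Example~\ref{ex:known}, whose rate $M^{-2}$ comes from superposition.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} is asymptotic, and its $o(1)$ term decays slowly. The method uses $Kd$ channel coordinates and is designed to establish achievability. The budget must also bind every client on every run. With $k$ proportional to $\log M$, \texttt{FedCEx} uses only an $M^{-\Omega(1)}$ fraction of the clients, so a bound on average energy permits polynomial accuracy. Likewise, the converses do not cover privacy accounting based on secret subsampling, or a trusted aggregator with private memory.
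\end{remark}

\section{Conclusion}
Under a fixed per-client budget, anonymous aggregation over unknown links allows the error floor to vanish, but only at a subpolynomial rate in the population size. We have identified this rate up to a $1+o(1)$ factor in its exponent. Polynomial accuracy in this model therefore needs a logarithmic budget or additional link information, such as the statistics used by \texttt{FedACS} or private acknowledgements. We do not know whether the constant $4$ in Theorem~\ref{thm:general} can be lowered to $2$.

\appendices
\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}
Let $f(s)=\mathcal T_k\big(\frac{s_++s_--2s}{s_+-s_-}\big)$. Then $|f|\le1$ on $[s_-,s_+]$ and $f(0)=1/\delta_k$.

For (a), take $1-\delta_kf$. The roots $y_i$ of $f$ lie in $[s_-,s_+]$, and $\delta_kf(s)=\prod_i(1-s/y_i)$. This gives the bound on the coefficients.

For (b), choose points $z_0<\dots<z_k$ in $[s_-,s_+]$ with $f(z_i)=(-1)^i$. Put mass $w_i=\prod_{l\ne i}z_l/(z_l-z_i)$ at $z_i$. By Lagrange interpolation, $\int g\,dw=g(0)$ for every polynomial $g$ of degree at most $k$. Since $w_i$ has sign $(-1)^i$, we get $\norm w_1=\int f\,dw=1/\delta_k$.

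\section{Proof of Lemma~\ref{lem:coef}}\label{app:coef}
Constants in this proof depend only on $\tau$. Let $t=\sqrt{J/\rho'}\ge2$, and take complex $z_m$ with $|z_m|=t$. Condition on the past of round $r$ and drop the index $r$. Let $f$ be the corresponding factor in \eqref{eq:Lambda}, and put $a=\sum_m\norm{\bs b_m}^2$. We claim that
\begin{equation}\label{eq:onestep}
\E|f|^\tau\le\exp(Ct^2a).
\end{equation}

Suppose that $a\le1$. For $\mathcal A=\{m,n\}$,
\[
f-1=z_m(\lambda_m-1)+z_n(\lambda_n-1)+z_mz_n\big[(\lambda_m-1)(\lambda_n-1)+\lambda_m\lambda_n(e^{-\langle\bs b_m,\bs b_n\rangle}-1)\big].
\]
For $|\mathcal A|=1$, only the first term is present. We have $\norm{\lambda_m-1}_{2\tau}\le C\sqrt a$, so $\norm{f-1}_\tau\le C(y+y^2)$ with $y=t\sqrt a$. Also $\E f=1$. The inequality $|1+u|^\tau\le1+\tau\,\mathrm{Re}\,u+C(|u|^2+|u|^\tau)$ now gives
\[
\E|f|^\tau\le1+C(y^2+y^{2\tau})\le e^{C'y^2}.
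\]
If $a>1$, then $\norm{\lambda_S}_\tau=e^{(\tau-1)\norm{\bs b_S}^2/2}\le e^{\tau a}$. Hence $\norm f_\tau\le(1+2t)^2e^{\tau a}\le e^{Ct^2a}$, which completes the proof of \eqref{eq:onestep}.

It follows that the partial products of $|f_r|^\tau e^{-Ct^2a_r}$ form a supermartingale. Since $\sum_ra_r\le2\rho'$, we obtain $\norm{\Lambda(\bs z)}_\tau\le e^{CJ}$. Cauchy's formula and Minkowski's inequality give $\norm{\Lambda_{\bs j}}_\tau\le e^{CJ}t^{-|\bs j|}$. The sum over $\min_mj_m\ge J$ is at most $4e^{CJ}t^{-J|\mathcal A|}$, which proves the first bound.

For $\bs z\in[0,1]^{\mathcal A}$, the factor $f$ is a convex combination of the $\lambda_S$. Thus $\E f^{-\tau}\le\max_S\E\lambda_S^{-\tau}\le e^{\tau(\tau+1)a}$. The same supermartingale argument proves the second bound.

\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
\noindent\textbf{Decomposition for One Party.}
Condition on $\Pi$, fix $i$, and drop that index. Write $\bs h=(h_m)_m$ and $\bs\psi=(\psi_m)_m$, and set
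\[
\bs a=\E\bs h=\E\bs\psi,\qquad\bs\Sigma=\mathrm{Cov}(\bs h),\qquad\bs Q=\E\bs h\bs h^\top=\bs\Sigma+\bs a\bs a^\top .
\]
The residual $h_m-\psi_m$ is uncorrelated with $h_n$ for every $n\ne m$. Therefore $\mathrm{Cov}(\bs\psi,\bs h)=\bs\Sigma-\bs D$, where $\bs D$ is diagonal with entries $\E(h_m-\psi_m)^2\in[0,1]$. Define
\[
\bs B=\bs a\bs a^\top+(\bs\Sigma-\bs D)(\bs\Sigma+\bs I)^{-1}(\bs\Sigma-\bs D),\qquad\bs W=\bs Q-\bs B .
\]
The covariance matrix of $(\bs\psi,\bs h)$ remains positive semidefinite when $\bs I$ is added to its second diagonal block. Taking the Schur complement gives
\begin{equation}\label{eq:B}
\bs a\bs a^\top\preceq\bs B\preceq\E\bs\psi\bs\psi^\top,\qquad\text{and hence}\qquad|B_{mn}|\le\zeta\ \text{ for all }m,n.
\end{equation}
Substituting $\bs\Sigma-\bs D=(\bs\Sigma+\bs I)-(\bs I+\bs D)$ gives
\[
\bs W=\bs I+2\bs D-(\bs I+\bs D)(\bs\Sigma+\bs I)^{-1}(\bs I+\bs D).
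\]
Here $\bs I\preceq\bs I+2\bs D\preceq3\bs I$, and the subtracted matrix lies between $\bs0$ and $4\bs I$. Thus
\begin{equation}\label{eq:W}
\norm{\bs W}_{\mathrm{op}}\le3,\qquad\norm{\bs W}_{\mathrm F}^2\le9M .
\end{equation}

\noindent\textbf{Combining the Parties.}
By conditional independence, the conditional expectation in the lemma equals $\phi=\sum_m\prod_ia_m^i$. By the Schur product theorem, entrywise products preserve the order of positive semidefinite matrices. So \eqref{eq:B} implies
\begin{equation}\label{eq:phi}
\phi^2\le\sum_{m,n}\prod_iB^i_{mn}\le M\zeta^p+\sum_{m\ne n}\prod_iB^i_{mn}.
\end{equation}
For each entry $(m,n)$, expand $\prod_i(B^i+W^i)$ according to the first two factors at which $W$ is chosen:
\begin{equation}\label{eq:expand}
\prod_iQ^i=\prod_iB^i+\sum_iW^i\prod_{l\ne i}B^l+\sum_{i<j}W^iW^j\prod_{l<j,\,l\ne i}B^l\prod_{l>j}Q^l .
\end{equation}
We sum this identity over $m\ne n$.

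The entrywise product of the $\bs B^l$, $l\ne i$, is positive semidefinite with trace at most $M\zeta^{p-1}$. By \eqref{eq:W}, its inner product with $\bs W^i$ is at most $3M\zeta^{p-1}$ in absolute value, and so is the diagonal part of that inner product. Each term of \eqref{eq:expand} with one $W$ therefore contributes at most $6M\zeta^{p-1}$ in absolute value.

In a term with two $W$'s, the other $p-2$ factors are bounded by $\zeta$, because $m\ne n$. By Cauchy--Schwarz and \eqref{eq:W}, it contributes at most $9M\zeta^{p-2}$ in absolute value.

Since $\zeta\le1$ and $1+6p+9\binom p2\le6p^2$, \eqref{eq:phi} becomes
\[
\phi^2\le\sum_{m\ne n}\prod_iQ^i_{mn}+6p^2M\zeta^{p-2}.
\]
Finally, average over $\Pi$. For $m\ne n$, conditional independence gives $\E\prod_iQ^i_{mn}=\E\prod_ih_m^ih_n^i=0$, which proves the lemma.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $\theta>0$ and an integer $p\ge3$ such that
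\begin{equation}\label{eq:p}
(1+\theta)(1-2/p)>1+2/p .
\end{equation}
Let $k=\lceil(1+\theta)k_\star\rceil$, and take $w$ from Lemma~\ref{lem:cheb}(b). Constants and $o(1)$ terms below may depend on $\theta$, $p$ and the model constants. They do not depend on the protocol, $R$ or $d'$.

\noindent\textbf{Step 1: Hard Instances.}
Let $g_0=\min\{\kappa,\sqrt{2L\Delta}\}$, and let $\bs e_1$ be the first unit vector. A client of type $(v,s)\in\{\pm1\}\times[s_-,s_+]$ has static delivery probability $s$, exact gradients, and objective $\frac1{2L}\norm{L\bs X-g_0v\bs e_1}^2$. Assumptions~\ref{a1}--\ref{a3} hold, and
\[
\norm{\nabla F(\hat{\bs X})}^2\ge g_0^2(\hat v-\bar v)^2,\qquad\hat v=L\langle\hat{\bs X},\bs e_1\rangle/g_0,\quad\bar v=\frac1M\sum_mv_m .
\]
We will bound a Bayes risk, so we may fix the seed. Then $\bs u_m^r$ is a function of $v_m$ and $\bs Y_{<r}$.

Let $U$ be the uniform distribution on $[s_-,s_+]$. For $\epsilon\in[-1,1]$, draw the types independently from the following prior $\pi_\epsilon$.
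\begin{itemize}
\item With probability $1/2$, the client is \emph{split}. Its sign $v$ is uniform, and $s=(x^1+\dots+x^p)/p$ with independent $x^i\sim U$.
\item The remaining probability is assigned by giving mass $\delta_k(|w|+\epsilon vw)(ds)/4$ to $(v,ds)$.
\end{itemize}
Then $\bar v$ has mean $\epsilon\delta_k/2$ and variance at most $1/M$.

Let $P_\epsilon$ be the law of $\bs Y$. We will prove that $\norm{P_1-P_{-1}}_1\to0$. Since $(\hat v-\delta_k/2)^2+(\hat v+\delta_k/2)^2\ge\delta_k^2/2$, the average of $\E(\hat v-\epsilon\delta_k/2)^2$ over $\epsilon=\pm1$ is then at least $\delta_k^2/8$ for large $M$. Consequently,
\begin{equation}\label{eq:twopoint}
\mathcal E(M,\rho)\ge g_0^2\Big(\frac{\delta_k^2}{16}-\frac1M\Big).
\end{equation}
As $\delta_k\ge e^{-\alpha k}=M^{-o(1)}$ and $\theta$ is arbitrary, this implies the theorem.

Let $P_\epsilon^{m,v,s}$ be the law of $\bs Y$ when client $m$ has type $(v,s)$ and the others are drawn from $\pi_\epsilon$. For a signed measure $\mu$ on $[s_-,s_+]$, define the linear map
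\[
\mathcal D_\epsilon(\mu)=\sum_{m=1}^M\int\big(P_\epsilon^{m,+1,s}-P_\epsilon^{m,-1,s}\big)\,\mu(ds).
\]
The product rule gives $\partial_\epsilon P_\epsilon=\delta_k\mathcal D_\epsilon(w)/4$. It therefore suffices to show that $\norm{\mathcal D_\epsilon(w)}_1\to0$ uniformly in $\epsilon$.

\noindent\textbf{Step 2: Decomposing the Perturbation.}
There are functions $h_0,\dots,h_{3k}$ on $[s_-,s_+]$, bounded by one, and a number $\nu\ge e^{-O(k)}$ such that
\begin{equation}\label{eq:dual}
\int h_j(x)x^l\,U(dx)=\nu\,\mathbf 1\{l=j\}\qquad(0\le j,l\le3k).
\end{equation}
To construct them, let $\varphi_0,\dots,\varphi_{3k}$ be the orthonormal Legendre polynomials for $U$, and let $\varphi_{l,j}$ be the coefficient of $x^j$ in $\varphi_l$. Take $h_j=\nu\sum_l\varphi_{l,j}\varphi_l$. The coefficients and supremum norms of the $\varphi_l$ are $e^{O(k)}$, so a suitable $\nu$ exists.

For $k<j\le3k$, fix integers $j_1,\dots,j_p\ge J:=\lfloor k/p\rfloor$ with sum $j$. Let $\mu_j$ be the image of the signed measure $\prod_ih_{j_i}(x^i)U(dx^i)$ under the map $(x^1,\dots,x^p)\mapsto\frac1p\sum_ix^i$. Then $\norm{\mu_j}_1\le1$. By \eqref{eq:dual} and the multinomial theorem,
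\[
\int s^l\,d\mu_j=\mathbf 1\{l=j\}\,\nu^pp^{-j}\binom{j}{j_1,\dots,j_p}\qquad(0\le l\le3k).
\]
Put $\gamma_j=\int s^jdw\big/\int s^jd\mu_j$, and define $\mu$ by
\begin{equation}\label{eq:decomp}
w=\mu+\sum_{j=k+1}^{3k}\gamma_j\mu_j .
\end{equation}
The moments of $\mu$ of orders $1,\dots,3k$ vanish. Moreover, $\norm\mu_1+\sum_j|\gamma_j|\le e^{O(k)}=M^{o(1)}$.

\noindent\textbf{Step 3: The Remainder.}
Fix $m$, and condition on the signs and deliveries of all other clients. Take as reference the law of $\bs Y$ when client $m$ is never delivered. This law does not depend on $v_m$. Relative to it, type $(v,s)$ has a likelihood ratio $\Lambda^v(s)$ of the form \eqref{eq:Lambda}, with $\mathcal A=\{m\}$ and $\rho'=\rho$.

In $\int(\Lambda^{+1}-\Lambda^{-1})\,d\mu$, the constant terms cancel and the terms of degrees $1,\dots,3k$ integrate to zero. Lemma~\ref{lem:coef} and \eqref{eq:asym} give
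\begin{equation}\label{eq:rem}
\norm{\mathcal D_\epsilon(\mu)}_1\le2M\norm\mu_1\Big(\frac{C\rho}{3k}\Big)^{3k/2}\le M^{-1/2+o(1)} .
\end{equation}

\noindent\textbf{Step 4: Virtual Servers.}
Fix $j$. A client is split and has a given sign with probability $1/4$. Hence $\mathcal D_\epsilon(\mu_j)$ has density $4\E[H\mid\bs Y]$ with respect to $P_\epsilon$, where
\begin{equation}\label{eq:H}
H=\sum_{m\text{ split}}v_m\prod_{i=1}^ph_{j_i}(x_m^i).
\end{equation}

We generate $\bs Y$ using $p$ virtual servers. In each round, assign every split client to an independent uniformly random server. Given the $x_m^i$, draw independent variables $Z_m^{r,i}\sim\mathrm{Ber}(x_m^i)$. Server $i$ outputs
\[
\bs Y_r^i=\sum_{m\text{ assigned to }i\text{ in round }r}Z_m^{r,i}\bs u_m^r+\bs N_r^i/\sqrt p ,
\]
with independent standard Gaussian $\bs N_r^i$. Let $\bs Y_r$ be the sum of these outputs and of the delivered messages of the unsplit clients. A split client is delivered independently in each round with probability $\frac1p\sum_ix_m^i=s_m$. The joint law of $\bs Y$ and $H$ is therefore unchanged.

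Let $\Pi=(\bs Y_r^i)_{r,i}$. Let $\mathcal U$ consist of the set of split clients, all signs, all assignments, and the deliveries of the unsplit clients. Then $\bs Y$ is a function of $(\mathcal U,\Pi)$. From now on, condition on $\mathcal U$.

The $x_m^i$ remain independent with law $U$, and every $\bs u_m^r$ is a function of $\Pi_{<r}$. The density of $\Pi$ given $\bs x^1,\dots,\bs x^p$ thus has the form $\prod_i\prod_rf_{r,i}(\bs Y_r^i\mid\Pi_{<r},\bs x^i)$. It follows that $\bs x^1,\dots,\bs x^p$ are conditionally independent given $\Pi$. Lemma~\ref{lem:cancel} applies to \eqref{eq:H}, with $v_m$ absorbed into the factor $i=1$.

\noindent\textbf{Step 5: Bounding $\zeta$.}
Fix a server $i$ and a set $\mathcal A$ of one or two split clients. Condition further on $x_m^l$ and $(Z_m^{r,l})_r$ for all $(m,l)\notin\mathcal A\times\{i\}$. Let $\E_0$ refer to the law of $\Pi$ when server $i$ never delivers the clients in $\mathcal A$.

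The likelihood ratio at $(x_m^i)_{m\in\mathcal A}=\bs z$ is $\Lambda(\bs z)$ from \eqref{eq:Lambda}, with $\rho'=p\rho$. Here $\bs b_m^r=\sqrt p\,\bs u_m^r$ when $m$ is assigned to $i$, and $\bs b_m^r=\bs0$ otherwise. By Bayes' rule, the posterior mean of $\prod_{m\in\mathcal A}h_{j_i}(x_m^i)$ is $V/\bar\Lambda$, where
\[
V=\int\Lambda(\bs z)\prod_{m\in\mathcal A}h_{j_i}(z_m)\,U(dz_m),\qquad\bar\Lambda=\int\Lambda(\bs z)\prod_{m\in\mathcal A}U(dz_m).
\]
The actual law of $\Pi$ has density $\bar\Lambda$ relative to the reference law. With $\tau=2p^2$, Cauchy--Schwarz gives
\[
\E|V/\bar\Lambda|^\tau=\E_0\big[|V|^\tau\bar\Lambda^{1-\tau}\big]\le\big(\E_0|V|^{2\tau}\big)^{1/2}\big(\E_0\bar\Lambda^{2-2\tau}\big)^{1/2}.
\]
By \eqref{eq:dual}, only monomials with all exponents at least $J$ contribute to $V$, each with a weight of modulus at most one. For large $M$ we have $J\ge4p\rho$, so the first bound of Lemma~\ref{lem:coef} controls the first factor. By Jensen's inequality and the second bound, the second factor is $e^{O(\rho)}\le e^{O(J)}$. Therefore
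\begin{equation}\label{eq:eta}
\norm{V/\bar\Lambda}_\tau\le\eta^{|\mathcal A|},\qquad\eta^2=(C\rho/J)^J=M^{-(1+\theta)/p+o(1)} .
\end{equation}

This bound survives averaging over the additional conditioning. Up to sign, $\psi_m^i$ and $\E[h_m^ih_n^i\mid\Pi]$ are conditional expectations of $V/\bar\Lambda$ for $\mathcal A=\{m\}$ and $\mathcal A=\{m,n\}$, respectively. So each of the at most $pM^2$ variables defining $\zeta$ has $L^{p^2}$ norm at most $\eta^2$. Hence
\[
\E\zeta^{p-2}\le\big(pM^2\eta^{2p^2}\big)^{(p-2)/p^2}\le2M^{2/p}\eta^{2(p-2)} .
\]

\noindent\textbf{Step 6: Conclusion.}
These estimates are uniform in $\mathcal U$, $\epsilon$ and $j$. Jensen's inequality, Lemma~\ref{lem:cancel} and \eqref{eq:eta} give
\[
\norm{\mathcal D_\epsilon(\mu_j)}_1^2\le16\,\E\big[(\E[H\mid\mathcal U,\Pi])^2\big]\le M^{1+2/p-(1+\theta)(1-2/p)+o(1)} .
\]
By \eqref{eq:p}, this is $M^{-\Omega(1)}$. Together with \eqref{eq:decomp} and \eqref{eq:rem}, it shows that $\sup_\epsilon\norm{\mathcal D_\epsilon(w)}_1\to0$, as required in Step~1.

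\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Use Step~1 of Appendix~\ref{app:lower} with $k=\lceil(2+\theta)k_\star\rceil$, and condition as in Step~3. Because the aggregator is memoryless, the likelihood ratio is $\Lambda^v(s)=\prod_r(1+sD_r)$, where $D_r=dQ/dP-1$ in round $r$. Under the reference law and given the past,
\[
\E D_r=0,\qquad\E|D_r|\le2,\qquad\E D_r^2\le e^{\rho_m^r}-1 .
\]
Let $z$ be complex with $|z|=t\ge2$. If $\rho_m^r\le1$, then $\E|1+zD_r|\le(1+2t^2\rho_m^r)^{1/2}$. Otherwise, $\E|1+zD_r|\le1+2t\le e^{t^2}$. In both cases the expectation is at most $e^{t^2\rho_m^r}$, so $\E|\Lambda^v(z)|\le e^{t^2\rho}$.

Cauchy's formula with $t^2=k/\rho$ gives $\sum_{j>k}\norm{\Lambda_j^v}_1\le(e^2\rho/k)^{k/2}$. The constant terms cancel as before, and the moments $1,\dots,k$ of $w$ vanish. By \eqref{eq:asym},
\[
\norm{\mathcal D_\epsilon(w)}_1\le2M\delta_k^{-1}(e^2\rho/k)^{k/2}=M^{-\theta/2+o(1)} .
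\]
The bound \eqref{eq:twopoint} therefore holds for this $k$. Letting $\theta\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\delta=\delta_k$. Implied constants depend only on the model constants, and $\delta$ is as small as needed because $k\ge C$. Condition on the history before stage $t$.

\noindent\textbf{Effective Weights.}
The contribution of client $m$ to the outer sum in \eqref{eq:est} has mean $\Omega_m\E\bs g_m$, where
\[
\Omega_m=\sum_{j=1}^kc_j\,\E\big[s_m^{(r_1)}\cdots s_m^{(r_j)}\big].
\]
Let $\bar s_m\in[s_-,s_+]$ be the average of $s_m^{(r)}$ over the stage. The rounds $r_1,\dots,r_k$ can be coupled to independent uniform rounds with failure probability at most $k^2/R_0$. So the $j$-th expectation is within $k^2/R_0$ of $\bar s_m^j$. Lemma~\ref{lem:cheb}(a) and the choice of $R_0$ give $|\Omega_m-1|\le2\delta$.

\noindent\textbf{Bias.}
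Suppose that $\norm{\nabla F(\bs X_t)}\le\Gamma$. The mean $\E\hat{\bs g}_t$ is the average of $\Omega_m\E\bs g_m$ over the unused clients. At most a fraction $TK/M\le\delta^4$ of the clients has been used. Averaging over all clients instead changes the mean by $O(G\delta^4)=O(\delta^2)$.

Projection onto the ball of radius $G$ moves a vector $\bs g$ by at most $\norm{\bs g}^2/G$. By Assumptions~\ref{a1} and~\ref{a3}, replacing $\E\bs g_m$ by $\nabla F_m(\bs X_t)$ changes the average by at most $2(\beta^2\Gamma^2+\kappa^2+\sigma^2)/G=O(\delta^2)$. Finally, replacing $\Omega_m$ by $1$ and using Assumption~\ref{a3}, we obtain
\begin{equation}\label{eq:bias}
\norm{\E\hat{\bs g}_t-\nabla F(\bs X_t)}\le2\delta\big(\beta\norm{\nabla F(\bs X_t)}+\kappa\big)+\delta/2 .
\end{equation}

\noindent\textbf{Variance.}
Given $\bs g_m$ and $r_1,\dots,r_k$, the observations of client $m$ are independent. By Minkowski's inequality, its contribution has second moment at most
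\[
V_k=dG^2(1+1/s_-)^{2k}(1+k/\rho)^k .
\]
The contributions are independent given the sampled set, and sampling without replacement does not increase the variance of a mean. Thus $\hat{\bs g}_t$ has conditional variance at most $V_k/K$. Let $\mathcal G$ be the event that, in every stage, $\hat{\bs g}_t$ is within $\delta/2$ of its conditional mean. Chebyshev's inequality and a union bound give
\begin{equation}\label{eq:fail}
\Pr(\mathcal G^c)\le\frac{4TV_k}{K\delta^2}\le\frac{e^{O(k)}(1+k/\rho)^k}{M}.
\end{equation}

\noindent\textbf{Descent.}
Suppose that $\mathcal G$ holds and $\norm{\nabla F(\bs X_t)}\le\Gamma$. Then projection cannot increase the gradient error. By \eqref{eq:bias}, for small $\delta$,
\[
\norm{\mathrm{Proj}_\Gamma(\hat{\bs g}_t)-\nabla F(\bs X_t)}^2\le\tfrac12\norm{\nabla F(\bs X_t)}^2+2(2\kappa+1)^2\delta^2 .
\]
Smoothness gives $F(\bs X-\bs g/L)\le F(\bs X)-\frac1{2L}\norm{\nabla F(\bs X)}^2+\frac1{2L}\norm{\bs g-\nabla F(\bs X)}^2$. Hence
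\begin{equation}\label{eq:descent}
F(\bs X_{t+1})\le F(\bs X_t)-\frac{\norm{\nabla F(\bs X_t)}^2}{4L}+\frac{(2\kappa+1)^2\delta^2}{L}.
\end{equation}
Recall that $\norm{\nabla F}^2\le2L(F-\inf F)$ and $T\delta^2\le1$. By induction on $t$, the event $\mathcal G$ therefore implies $\norm{\nabla F(\bs X_t)}\le\Gamma$ in every stage. Summing \eqref{eq:descent} gives, on $\mathcal G$,
\[
\frac1T\sum_{t=0}^{T-1}\norm{\nabla F(\bs X_t)}^2\le\frac{4L\Delta}{T}+4(2\kappa+1)^2\delta^2=O(\delta^2).
\]
On $\mathcal G^c$, every step still has length at most $\Gamma/L$, so $\norm{\nabla F(\bs X_t)}\le(T+1)\Gamma=e^{O(k)}$. By \eqref{eq:fail}, this event contributes at most $e^{O(k)}(1+k/\rho)^k/M$ to the error. Since $\delta\ge e^{-\alpha k}$, the contribution is at most $\delta^2$ when $M\ge C^k(1+k/\rho)^k$ and $C$ is large enough. This proves the theorem.

\end{document}
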